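# Projection Methods with Predetermined Steps for Monotone Variational Inequalities: Which Linear Rates Are Possible

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inertia can speed up projection methods, but the best parameters depend on a modulus that is rarely known. We determine which rates can be guaranteed, for all values of the modulus at once, by a method whose coefficients are fixed in advance from the Lipschitz constant alone. We treat gradients of smooth convex functions with quadratic growth, and monotone Lipschitz operators with an error bound. Let $s\in(0,1]$ be the modulus, scaled so that a tuned method has a linear rate of order $s$. We prove that a positive nondecreasing rate $\rho(s)$ is attainable up to a constant factor if and only if $\int_0^1\rho(s)s^{-2}\,ds<\infty$. A similar criterion covers every error estimate that is monotone in $s$ and in the iteration count. Necessity holds for methods with unlimited memory. Sufficiency uses one projection per step and resets at prescribed times, along which the iterates are Fejér monotone. For asymptotic rates on regular strongly convex problems, concave in the strong convexity constant, we find the exact constant in the criterion. We also show that every predetermined method with an $O(1/n^2)$ guarantee is, on some strongly convex quadratic and along a subsequence, exponentially slower than gradient projection.

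**Keywords:** inertial projection methods; variational inequality; linear convergence; Fejér monotonicity; logarithmic integral.

**MSC classification:** 47H05, 47J20, 65K15, 90C25, 90C60.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $A:H\to H$ is monotone and $L$-Lipschitz. Problem VI$(A,C)$ asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C. \tag{1}$$

Its solution set $S$ is assumed nonempty, and $d(x)$ denotes the distance from $x$ to $S$.

Suppose first that $A=\nabla f$ with $f$ $\delta$-strongly convex, and put $\kappa=L/\delta$. The gradient-projection method

$$x_{n+1}=P_C(x_n-\lambda Ax_n) \tag{2}$$

with $\lambda=1/L$ reduces the error by the factor $1-1/\kappa$ at each step, without using $\delta$. The inertial method

$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=P_C(w_n-\lambda Aw_n) \tag{3}$$

has a linear rate of order $\kappa^{-1/2}$ if $\alpha_n$ is tuned to $\delta$. The usual untuned choice $\alpha_n\approx1-3/n$ gives $O(1/n^2)$ for convex $f$ [8]. Its linear rate, however, is only of order $1/\kappa$ (see [6]), and its continuous-time model decays polynomially [5].

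General monotone operators behave similarly. Under an error bound, the extragradient method [16] converges linearly [24], while suitably timed restarts can do much better [3].

The possibility that inertia makes (3) worse than (2) is one of the motivations of Shehu and Iyiola [22]. They switch the inertia off at every second step. This restores Fejér monotonicity of a subsequence, and gives linear convergence for strongly pseudo-monotone operators with parameters that depend on $\delta$. Their work suggests the following question.

*If the inertia may be switched on and off according to any pattern fixed in advance, which rates can one pattern guarantee for all values of the modulus?*

### 1.1 Contributions and Related Work

Methods that monitor their progress can adapt to an unknown modulus [2, 12, 19]. For methods that do not, Arjevani and Shamir [4] proved lower bounds by polynomial arguments. They concluded that without $\delta$ one cannot improve on the complexity of (2). Corollary 5.2(a) below is an asymptotic statement of that kind. Theorem 5.4 shows that it does not survive if a constant factor is conceded in the rate.

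On the positive side, Fercoq and Qu [13] restart along a universal sequence like that of Luby, Sinclair and Zuckerman [17], and lose a logarithmic factor. The grid schemes of [21, 1] also lose logarithmic factors. To our knowledge, it was not known which of these losses a predetermined method must pay. We prove the following.

- The linear rates of every convergent predetermined method obey an integral inequality, and (2) attains equality (Theorem 5.1). In this sense, the slowdown discussed in [22] affects every predetermined accelerated method (Corollary 5.2).
- Up to constants, an integral condition is the *only* obstruction, also for nonlinear constrained problems. It characterizes all attainable monotone error estimates (Theorem 5.3), and in particular all attainable linear rates (Theorem 5.4).
- To serve all moduli $s\ge s_0$ and all accuracies $\varepsilon\ge\varepsilon_0$, the best predetermined method loses a factor of exact order $\min\{\log(1/s_0),\log\log(1/\varepsilon_0)\}$ (Corollary 5.5).
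- For concave rate profiles and regular strongly convex problems, the criterion holds with the exact constant. Alternated inertia with unbounded factors attains equality in it (Theorem 5.7).
- One explicit inertial sequence gives weak convergence, the $O(1/n^2)$ estimate, a nearly optimal linear rate, and the optimal order under every Hölder growth condition of exponent greater than two (Theorems 4.4 and 6.1).

Several ingredients are classical. Lemma 2.4 is a form of the logarithmic integral inequality of complex analysis [15], whose counterpart in control is Bode's integral [9]. Lemma 4.1 builds on [8], and its use for weak convergence follows the idea of [11, 14]. Algorithm 2 is a variant of anchored extragradient and splitting methods [26, 23] with Tseng's correction [25]. The contribution is that the lower and upper bounds meet.

Section 2 contains definitions and lemmas, and Section 3 states the methods. Section 4 treats Fejér monotonicity and weak convergence. The main results are in Section 5, followed by examples in Section 6 and remarks in Section 7.

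## 2 Preliminaries

Replacing $A$ by $A/L$, we take $L=1$ from now on. Write $N_C$ for the normal cone and $\operatorname{res}(x)=\operatorname{dist}(0,Ax+N_Cx)$. When $A=\nabla f$, put $f^*=\min_Cf$.

**Definition 2.1.** Let $s\in(0,1]$. Problem (1) belongs to

(a) $\mathcal G(s)$ if $A=\nabla f$ and $f(x)-f^*\ge\frac12s^2d(x)^2$ on $C$;

(b) $\mathcal M(s)$ if $\operatorname{res}(x)\ge s\,d(x)$ on $C$.

A $\delta$-strongly convex problem lies in $\mathcal G(\sqrt\delta)$. Affine monotone problems on polyhedra in $\mathbb R^m$ satisfy the inequality in (b) on each bounded set, for some $s>0$ [20]. We treat the two families together, using these constants:

| family | $\nu$ | $b$ | $\gamma$ | method |
|---|---|---|---|---|
| $\mathcal G$ | 2 | 6 | 24 | Algorithm 1 |
| $\mathcal M$ | 1 | 104 | 832 | Algorithm 2 |

**Definition 2.2.** A method is *predetermined* if, when $C=H$, its query points $u_k$ and its output $\hat x_n$ after $n$ evaluations of $A$ have the form

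$$u_k=x_0-\sum_{i<k}h_{ki}Au_i,\qquad \hat x_n=x_0-\sum_{i<n}\hat h_{ni}Au_i ,$$

with real coefficients that do not depend on the problem. Its worst-case error $E_n(s)$ is the supremum of $d(\hat x_n)/d(x_0)$ over all problems in $\mathcal G(s)$, respectively $\mathcal M(s)$, and all $x_0\in C\setminus S$.

Any prescribed step sizes, inertia, averaging, anchoring and restarts are allowed.

The lower bounds use only the following unconstrained *test problems*, indexed by $t\in(0,1]$:

- in $\mathcal G(t)$, take $H=\mathbb R$ and $Ax=t^2x$;
- in $\mathcal M(t)$, take $H=\mathbb C\cong\mathbb R^2$ and $Ax=itx$.

For linear $A$, induction gives $\hat x_n=p_n(A)x_0$, where $p_n$ is a real polynomial of degree at most $n$ with $p_n(0)=1$. On the test problems, therefore,

$$\hat x_n=q_n(t)x_0,\qquad \deg q_n\le\nu n,\qquad q_n(0)=1,\qquad |q_n(t)|\le E_n(t), \tag{4}$$

where $q_n(t)=p_n(t^2)$ or $p_n(it)$. In both cases $|q_n(t)|^2$ is, for real $t$, a real polynomial of degree at most $\nu n$ in $t^2$.

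Let $T_k$ be the Chebyshev polynomial of degree $k$.

**Lemma 2.3** (Remez; see [10]). *Let $0<a<1$. If a real polynomial $P$ of degree at most $k$ satisfies $|P|\le1$ on $[0,1]$ outside a set of measure at most $a^2$, then*

$$\max_{[0,1]}|P|\le T_k\Big(\frac{1+a^2}{1-a^2}\Big)\le\Big(\frac{1+a}{1-a}\Big)^k .$$

Define a measure on $(0,1)$ by

$$d\omega(t)=\frac2\pi\,\frac{dt}{t^2\sqrt{1-t^2}} .$$

**Lemma 2.4.** *Let $q$ be a polynomial of degree at most $k$ with $q(0)=1$ and $|q(-t)|=|q(t)|\le M$ on $[0,1]$. Then, for $0<a<1$,*

$$\int_a^1\log\frac{M}{|q(t)|}\,d\omega(t)\le k+\frac{\pi\log M}{2a}. \tag{5}$$

*Proof.* Put $T(\zeta)=q(\sin\zeta)$. The function $e^{ik\zeta}T(\zeta)$ is bounded and analytic in the upper half-plane, and $e^{-ik\zeta}T(\zeta)$ is so in the lower one. The Poisson inequality gives, for nonreal $\zeta$,

$$\log|T(\zeta)|\le k|\operatorname{Im}\zeta|+\log M-\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}\zeta|}{|\theta-\zeta|^2}\log\frac M{|T(\theta)|}\,d\theta .$$

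Average over the circle $|\zeta|=a$. By subharmonicity, the left side has mean at least $\log|T(0)|=0$. The mean of $|\operatorname{Im}\zeta|$ is $2a/\pi$. The mean of the Poisson kernel is

$$\frac1{\pi^2}\int_0^\pi\frac{a\sin\psi\,d\psi}{\theta^2-2a\theta\cos\psi+a^2}=\frac1{\pi^2\theta}\log\Big|\frac{\theta+a}{\theta-a}\Big|,$$

which is at least $2a/(\pi^2\theta^2)$ when $|\theta|>a$. Since $\log(M/|T|)\ge0$, we obtain

$$\frac{2a}{\pi^2}\int_{|\sin\theta|>a}\log\frac M{|T(\theta)|}\,\frac{d\theta}{\theta^2}\le\frac{2ak}\pi+\log M .$$

The function $|T|$ is even and $\pi$-periodic, and $\sum_{j\in\mathbb Z}(\theta+j\pi)^{-2}=\sin^{-2}\theta$. The substitution $t=\sin\theta$ now gives (5). □

## 3 Proposed Methods

A *schedule* is an infinite sequence $K_1,K_2,\dots$ of positive integers. Starting at $x_0\in C$, each method runs cycles of these lengths, and each cycle starts where the previous one ended. We write $u_0,\dots,u_K$ for the iterates within a cycle and $\{x_n\}$ for the whole sequence.

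**Algorithm 1** Inertial Projection Cycle of Length $K$ (for $A=\nabla f$)

1: Set $w_1=u_0$.

2: For $k=1,\dots,K$, compute
$$u_k=P_C(w_k-Aw_k),\qquad w_{k+1}=u_k+\frac{k-1}{k+2}(u_k-u_{k-1}).$$

**Algorithm 2** Anchored Projection Cycle of Length $K$ (for monotone $A$)

1: Set $g_0=0$.

2: For $k=1,\dots,K$, compute
$$w_k=u_{k-1}+\tfrac1k(u_0-u_{k-1}),\qquad \bar w_k=w_k-g_{k-1},\qquad y_k=P_C\big(w_k-\tfrac17A\bar w_k\big),$$
$$g_k=w_k-y_k-\tfrac17(A\bar w_k-Ay_k),\qquad u_k=w_k-g_k .$$

**Remark 3.1.** Both methods are predetermined and use one projection per step. Algorithm 1 evaluates $A$ once per step. Run along a schedule, it is exactly (3) with $\lambda=1$ and a fixed sequence $\alpha_n\in[0,1)$. Algorithm 2 evaluates $A$ twice per step. For both, $\hat x_n$ is the last iterate completed within $n$ evaluations.

## 4 Convergence Analysis

**Lemma 4.1.** *In a cycle of Algorithm 1, put $F_k=f(u_k)-f^*$. Then, for $k\ge1$,*

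$$F_k\le F_0,\qquad F_k\le\frac{2d(u_0)^2}{(k+1)^2}. \tag{6}$$

*Moreover, there are numbers $\eta_0=0$ and $\eta_k\ge2F_k$ $(k\ge1)$, independent of $z$, such that $\|u_k-z\|^2+\eta_k$ is nonincreasing for every $z\in S$.*

*Proof.* We use the projected gradient inequality [8, Lemma 2.3]:

$$2(f(u_k)-f(y))\le\|w_k-y\|^2-\|u_k-y\|^2\qquad(y\in C). \tag{7}$$

With $y=u_{k-1}$ it shows that $2F_k+\|u_k-u_{k-1}\|^2$ is nonincreasing and at most $2F_0$.

Put $\tau_k=(k+1)/2$, $v_0=u_0$ and $v_k=u_{k-1}+\tau_k(u_k-u_{k-1})$. Then $w_k=(1-\tau_k^{-1})u_{k-1}+\tau_k^{-1}v_{k-1}$. Take $y=(1-\tau_k^{-1})u_{k-1}+\tau_k^{-1}z$ in (7). By convexity,

$$\mathcal E_k:=2\tau_k^2F_k+\|v_k-z\|^2\le2\tau_k(\tau_k-1)F_{k-1}+\|v_{k-1}-z\|^2 .$$

Set $\mathcal E_0=\|u_0-z\|^2$. Since $\tau_1=1$ and $\tau_k(\tau_k-1)\le\tau_{k-1}^2$, the sequence $\mathcal E_k$ is nonincreasing. This proves (6).

Define

$$\eta_k=(1-\tau_k^{-1})\eta_{k-1}+2\tau_kF_k+\tau_k^{-1}(1-\tau_k^{-1})\|u_{k-1}-v_k\|^2 .$$

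Then $B_k=\|u_k-z\|^2+\eta_k$ satisfies $B_0=\mathcal E_0$ and $B_k=(1-\tau_k^{-1})B_{k-1}+\tau_k^{-1}\mathcal E_k$. Induction gives $\mathcal E_k\le B_k\le B_{k-1}$. □

**Lemma 4.2.** *In a cycle of Algorithm 2, for $z\in S$ and $k\ge1$,*

$$\|u_k-z\|^2+\tfrac12\|g_k\|^2+\tfrac1{12}\|g_{k-1}\|^2\le\|u_0-z\|^2, \tag{8}$$

$$\operatorname{res}(y_k)\le\frac{35\,d(u_0)}k,\qquad\|y_k-u_k\|\le\frac{3\,d(u_0)}k. \tag{9}$$

*Proof.* By the definition of $y_k$, we have $7g_k\in Ay_k+N_Cy_k$. Put $\Delta_k=g_k-g_{k-1}$ and $\xi_k=y_k-u_k=\frac17(Ay_k-A\bar w_k)$. Since $y_k-\bar w_k=\xi_k-\Delta_k$, Lipschitz continuity gives

$$\|\xi_k\|\le\tfrac16\|\Delta_k\|. \tag{10}$$

Monotonicity gives $\langle g_k,y_k-z\rangle\ge0$. Hence

$$\|u_k-z\|^2\le\|w_k-z\|^2-\|g_k\|^2+2\langle g_k,\xi_k\rangle\le\|w_k-z\|^2-\tfrac12\|g_k\|^2+\tfrac16\|g_{k-1}\|^2 .$$

For $k=1$ this is (8). For $k\ge2$ it bounds the left side of (8) by

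$$\tfrac1k\|u_0-z\|^2+\big(1-\tfrac1k\big)\big(\|u_{k-1}-z\|^2+\tfrac12\|g_{k-1}\|^2\big),$$

so (8) follows by induction.

Next put $X_k=u_0-u_k$, $a_k=k(k-1)$ and

$$W_k=\tfrac12k(k+1)\|g_k\|^2-k\langle g_k,X_k\rangle .$$

Then $W_1=0$. The recursion $kX_k=(k-1)X_{k-1}+kg_k$ gives, for $k\ge2$,

$$\begin{aligned}a_k\langle\Delta_k,X_k-X_{k-1}\rangle&=k\langle g_k,kg_k-X_k\rangle-(k-1)\langle g_{k-1},kg_k-X_{k-1}\rangle\\&=W_k-W_{k-1}+\tfrac12a_k\|\Delta_k\|^2 .\end{aligned}$$

Since $\langle\Delta_k,y_k-y_{k-1}\rangle\ge0$, the left side is at most $a_k\langle\Delta_k,\xi_k-\xi_{k-1}\rangle$. By (10),

$$W_k-W_{k-1}\le a_k\big(\tfrac1{12}\|\Delta_{k-1}\|^2-\tfrac14\|\Delta_k\|^2\big).$$

As $a_{k+1}\le3a_k$ for $k\ge2$, summation yields $W_k\le\frac16\|g_1\|^2$.

Let $D=d(u_0)$. By (8) with $z=P_Su_0$, we have $\|g_1\|^2\le2D^2$ and $\|X_k\|\le2D$. Thus $G=k\|g_k\|$ satisfies $\frac12G^2\le2DG+\frac13D^2$, so $G\le5D$. Together with (10), this proves (9). □

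**Corollary 4.3.** *In either family, every iterate of a cycle satisfies $d(u_k)\le d(u_0)$. On a problem with modulus $s$, a cycle of length $K\ge b/s$ gives $d(u_K)\le e^{-1}d(u_0)$.*

*Proof.* The first claim follows from the two lemmas. By (6), $d(u_K)\le2d(u_0)/(sK)$ in $\mathcal G(s)$. By (9), $d(u_K)\le38d(u_0)/(sK)$ in $\mathcal M(s)$. Finally, $2e<6$ and $38e<104$. □

The conditions of Definition 2.1 were used only on the bounded set

$$C_0=\{x\in C:\|x-P_Sx_0\|\le4d(x_0)\}.$$

All estimates for Algorithms 1 and 2 therefore hold when these conditions are assumed only on $C_0$.

**Theorem 4.4.** *For every schedule, and without any error bound, the endpoints of the cycles of either algorithm are Fejér monotone with respect to $S$ and converge weakly to a point of $S$. For Algorithm 1, the whole sequence $\{x_n\}$ converges weakly.*

*Proof.* Fejér monotonicity is contained in Lemmas 4.1 and 4.2.

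For Algorithm 2, sum (8) over the cycles. At the endpoints, $g_K$ and $g_{K-1}$ tend to zero, and so does $y_K-u_K$ by (10). The graph of the maximal monotone operator $A+N_C$ is sequentially weakly-strongly closed, so all weak cluster points lie in $S$. A Fejér monotone sequence with this property converges weakly [7].

For Algorithm 1, the values $F_K$ at the endpoints are summable because $\eta_K\ge2F_K$. By (6), $f(x_n)\to f^*$, so the weak cluster points of the bounded sequence $\{x_n\}$ lie in $S$. Attach to $x_n$ its number $\eta_n$ from Lemma 4.1. A reset only discards this nonnegative number, so $\|x_n-z\|^2+\eta_n$ is nonincreasing along the whole sequence. If $z,z'$ are weak cluster points, subtraction shows that $\langle x_n,z-z'\rangle$ converges. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. □

## 5 Linear Convergence

The linear rate of a predetermined method on the test problem $t$ is

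$$r(t)=\liminf_{n\to\infty}\frac1n\log\frac1{|q_n(t)|}.$$

It is nonnegative whenever the outputs are bounded.

**Theorem 5.1.** *If a predetermined method has $r\ge0$ almost everywhere, then*

$$\int_0^1r(t)\,d\omega(t)\le\nu. \tag{11}$$

*Proof.* Let $M_n=\max_{[0,1]}|q_n|\ge1$, and fix $\epsilon\in(0,1)$. The measure of $\{\mu\in[0,1]:|q_n(\sqrt\mu)|>e^{\epsilon n}\}$ tends to zero. For large $n$, Lemma 2.3 therefore gives

$$M_n^2\le e^{2\epsilon n}\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{\nu n}.$$

Hence $\log M_n=o(n)$. Apply (5) to $q_n$, divide by $n$, and use Fatou's lemma. This gives $\int_a^1r\,d\omega\le\nu$ for every $a>0$. □

For method (2) with $\lambda=1$ in the family $\mathcal G$, we have $r(t)=-\log(1-t^2)$. Integration by parts gives

$$\int_0^1-\log(1-t^2)\,d\omega(t)=\frac4\pi\int_0^{\pi/2}\frac{-\log\cos\theta}{\sin^2\theta}\,d\theta=2. \tag{12}$$

Thus gradient projection attains equality in (11).

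**Corollary 5.2.** *Consider a predetermined method on the test problems $f(x)=\frac12t^2x^2$.*

*(a) If its rate is at least that of (2) for every $t$, then the two rates agree for almost every $t$.*

*(b) If $f(\hat x_n)\le B|x_0|^2/n^2$ for some $B$ and all $n\ge1$ and $t$, then $\limsup_n|q_n(t)|^{1/n}>1-t^2$ on a set of $t$ of positive measure.*

*Proof.* Part (a) follows from (11) and (12).

In (b), $t|q_n(t)|\le B_1/n$ for some $B_1\ge1$. The trigonometric polynomial $\sin\theta\,q_n(\sin\theta)$ has degree at most $3n$, so Bernstein's inequality bounds its derivative by $3B_1$. It vanishes at $0$, and hence $|q_n|\le M:=5B_1$ on $[0,1]$.

Take $a=M^3/n$ in (5). For $t\ge a$ we have $M/|q_n(t)|\ge M^3$. For fixed $t_0\in(0,1)$ and large $n$, it follows that

$$\frac6\pi\Big(\frac n{M^3}-\frac1{t_0}\Big)\log M+\int_{t_0}^1\log\frac M{|q_n|}\,d\omega\le2n+\frac{\pi n\log M}{2M^3}.$$

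Divide by $n$, use Fatou's lemma, and let $t_0\to0$. Since $6/\pi>\pi/2$, we get $\int r\,d\omega<2$. Comparison with (12) proves (b). □

We now turn to general error estimates. A *target* is a function $\Phi(n,s)\in[0,\infty)$ of $n\in\{1,2,\dots\}$ and $s>0$ that is nondecreasing in both variables and constant in $s$ for $s\ge1/2$. The last convention groups the well-conditioned problems together. We call $\Phi$ *attainable* if there are a predetermined method, a number $M\ge1$ and an integer $c\ge1$ such that

$$E_{cn}(s)\le Me^{-\Phi(n,s)}\qquad(n\ge1,\ 0<s\le1). \tag{13}$$

Put

$$\Lambda=\sup_{n\ge1}\frac1n\int_{1/n}^\infty\frac{\Phi(n,s)}{s^2}\,ds,\qquad \Lambda_0=\sup_{n\ge1}\Phi(n,1/n).$$

Monotonicity gives $\Lambda_0\le\Lambda$.

**Theorem 5.3.** *In each of the families $\mathcal G$ and $\mathcal M$, a target is attainable if and only if $\Lambda<\infty$. More precisely:*

*(a) If (13) holds, even just on the test problems, then $\Lambda\le\pi(\nu c+\pi\log M)$.*

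*(b) If $\Lambda<\infty$, there is a schedule for which Algorithm 1, respectively Algorithm 2, satisfies*

$$E_m(s)\le e^{1+\Lambda_0-\Phi(n,s)}\qquad(n\ge1,\ m\ge\gamma\Lambda n,\ 0<s\le1). \tag{14}$$

*Proof.* (a) By (4) and (13), $\Phi(n,t)\le\log(M/|q_{cn}(t)|)$. The integrals of $\Phi(n,s)s^{-2}$ over $[1,\infty)$ and over $[1/2,1]$ are equal. Lemma 2.4 with $a=1/(2n)$ therefore gives

$$\int_{1/n}^\infty\frac{\Phi(n,s)}{s^2}\,ds\le2\int_{1/(2n)}^1\frac{\Phi(n,s)}{s^2}\,ds\le\pi(\nu cn+\pi n\log M).$$

(b) Put $\tilde\Phi=\max\{\Phi-\Lambda_0,0\}$. This function is nondecreasing in both variables and vanishes for $s\le1/n$. For $j\ge1$, let

$$N_j(n)=\lfloor\tilde\Phi(n,2^{1-j})\rfloor,\qquad N_j(0)=0 .$$

Build the schedule in stages. Stage $n$ consists of $N_j(n)-N_j(n-1)$ cycles of length $b2^j$, for each $j$. Every stage is finite. If the whole list is finite, append cycles of length one.

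By monotonicity in $s$,

$$\sum_{j\ge1}2^jN_j(n)\le4\sum_{j\ge1}\int_{2^{1-j}}^{2^{2-j}}\frac{\tilde\Phi(n,s)}{s^2}\,ds\le4\Lambda n .$$

So the first $n$ stages take at most $4b\Lambda n$ steps, which is at most $\gamma\Lambda n$ evaluations.

Given $s$, choose $j$ with $2^{-j}<s\le2^{1-j}$. These stages contain $N_j(n)\ge\Phi(n,s)-\Lambda_0-1$ cycles of length $b2^j\ge b/s$. By Corollary 4.3, each of them divides the distance to $S$ by at least $e$. No other cycle, complete or not, increases it. □

**Theorem 5.4.** *Let $\rho:(0,1]\to(0,\infty)$ be nondecreasing. In each family, the following are equivalent.*

*(i) $\displaystyle\int_0^1\frac{\rho(s)}{s^2}\,ds<\infty$.*

*(ii) There are a schedule and constants $M,c>0$ for which Algorithm 1, respectively Algorithm 2, has $E_n(s)\le Me^{-cn\rho(s)}$ for all $n$ and $s$.*

*(iii) There are a predetermined method and $c>0$ with $r(t)\ge c\rho(t)$ on every test problem.*

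*Proof.* Assume (i). The target $\Phi(n,s)=n\rho(\min\{s,1/2\})$ has $0<\Lambda<\infty$. Apply (14) with $n=\lfloor m/(\gamma\Lambda)\rfloor$, using $E_m\le1$ when this integer is zero. Since $\rho$ is bounded and $\rho(1/2)>0$, we obtain (ii). By (4), (ii) implies (iii). By Theorem 5.1, (iii) implies (i). □

If $s$ is known, Corollary 4.3 gives relative accuracy $e^{-\ell}$ in $O(\ell/s)$ evaluations for $\ell\ge1$. Let $R(s_0,\ell_0)$ be the infimum of the numbers $R>0$ for which some predetermined method satisfies

$$E_n(s)\le e^{-\ell}\quad\text{whenever}\quad s_0\le s\le\tfrac12,\quad1\le\ell\le\ell_0,\quad n\ge R\ell/s. \tag{15}$$

**Corollary 5.5.** *If $D=\min\{1/(2s_0),\ell_0\}\ge8$, then in each family*

$$\frac{\log D}{6\pi}\le R(s_0,\ell_0)\le4\gamma\,(1+\log(3D)).$$

*Proof.* For the upper bound, let $\Phi(n,s)=\min\{ns,n/2,3\ell_0\}$ for $s\ge s_0$, and $\Phi(n,s)=0$ otherwise. Then $\Lambda_0\le1$. In the integral defining $\Lambda$, the range where $\Phi=ns$ has endpoints of ratio at most $3D$, and the remaining range contributes at most $n$. Thus $\Lambda\le1+\log(3D)$. Apply (14) with $n=\lceil3\ell/s\rceil\le4\ell/s$. The error is at most $e^{2-3\ell}\le e^{-\ell}$.

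For the lower bound, assume (15), and put $a=1/(2D)$ and $n=\lceil R/a\rceil$. Taking $\ell=t/a$ gives $|q_n(t)|\le e^{-t/a}$ on $[a,1/2]$. Since $E_n$ is nonincreasing in $s$, also $|q_n|\le1$ on $[a,1]$. By Lemma 2.3, $M=\max_{[0,1]}|q_n|$ satisfies $\log M\le1.1\,\nu na$. Now (5) gives

$$\frac4\pi D\log D\le\int_a^{1/2}\frac ta\,d\omega(t)\le\nu n\Big(1+\frac{1.1\pi}2\Big)\le6n .$$

In particular $n\ge2$, so $n\le2R/a=4DR$. The bound follows. □

**Remark 5.6.** Random coefficients, drawn independently of the problem, do not help if errors are measured in expectation. The mean polynomial satisfies $|\mathbb Eq_n|\le\mathbb E|q_n|$, and the lower bounds above apply to it. Its coefficients exist, by interpolation, whenever $\mathbb E|q_n|$ is finite at infinitely many points.

Our last result in this section removes the constant factors. Let $A=\nabla f$, where $f$ is $\delta$-strongly convex with $0<\delta<1$, and let $z$ be the solution. Call the problem *regular* if one of the following holds:

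- $C=H$ and $f$ is quadratic;
- $C$ is bounded, $f$ has a Lipschitz Hessian near $z$, and either $z\in\operatorname{int}C$, or $C$ is a polytope in a finite-dimensional $H$ and $-Az\in\operatorname{ri}N_Cz$.

**Theorem 5.7.** *Let $V:[0,1]\to[0,\infty)$ be continuous, concave and nondecreasing, with $V(0)=0$ and $V\not\equiv0$. There is a predetermined method satisfying*

$$\limsup_{n\to\infty}\|\hat x_n-z\|^{1/n}\le e^{-V(\delta)} \tag{16}$$

*on all regular problems if and only if*

$$J(V):=\frac1{2\pi}\int_0^1\frac{V(\mu)}{\mu^{3/2}\sqrt{1-\mu}}\,d\mu\le1 .$$

*In that case, (2) with predetermined step sizes achieves (16). Moreover, (3) with $\lambda=1$, with $\alpha_n=0$ for even $n$ and with suitable predetermined $\alpha_n\ge0$ for odd $n$, achieves (16) with right side $\sqrt{1-\delta}\,e^{-V(\delta)/2}$. If $J(V)=1$, both methods attain equality in (11).*

*Proof.* Since $\int V(t^2)\,d\omega(t)=2J(V)$, necessity follows from Theorem 5.1. Assume $J(V)\le1$.

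*Step 1: a representation of $V$.* For $0<m<1$, put

$$U_m(\mu)=\int_0^{\min\{\mu,m\}}\frac{du}{\sqrt{(m-u)(1-u)}} .$$

Let $V'$ be the right derivative. The function $\psi(\mu)=\sqrt{1-\mu}\,V'(\mu)$ is nonincreasing and right-continuous, and tends to zero at $1$. So $\psi(\mu)=\chi((\mu,1))$ for a positive measure $\chi$. Define

$$d\sigma(m)=\frac1\pi\Big(\int_{(m,1)}\frac{d\chi(a)}{\sqrt{a-m}}\Big)dm .$$

Because $\int_\mu^a((m-\mu)(a-m))^{-1/2}dm=\pi$, Tonelli's theorem gives $\int_\mu^1(m-\mu)^{-1/2}d\sigma(m)=\psi(\mu)$. Dividing by $\sqrt{1-\mu}$ and integrating, we find

$$V(\mu)=\int_0^1U_m(\mu)\,d\sigma(m).$$

The total mass of $\sigma$ is

$$\frac2\pi\int\sqrt a\,d\chi(a)=\frac1\pi\int_0^1V'(\mu)\sqrt{\frac{1-\mu}\mu}\,d\mu=J(V).$$

Choose $m_k\in[\frac1{k+1},1)$ whose empirical distributions converge weakly to $\sigma/J(V)$. The lower cutoff can be imposed because it moves the points by $o(1)$. For $\delta<1$, the map $m\mapsto U_m(\delta)$ extends continuously to $[0,1]$. Summation by parts then gives

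$$\frac2{k^2}\sum_{i\le k}i\,U_{m_i}(\delta)\longrightarrow\frac{V(\delta)}{J(V)}\ge V(\delta). \tag{17}$$

*Step 2: the methods.* Write

$$R_k(\mu)=\frac{T_k\big(\frac{1+m_k-2\mu}{1-m_k}\big)}{T_k\big(\frac{1+m_k}{1-m_k}\big)}=\prod_{i=1}^k(1-\lambda_{ki}\mu).$$

The zeros lie in $(m_k,1)$, so $1\le\lambda_{ki}\le k+1$. For $\mu<m$, the derivative of $\operatorname{arcosh}\frac{1+m-2\mu}{1-m}$ is $-U_m'(\mu)$. Using $\frac12e^y\le\cosh y\le e^y$ for $y\ge0$, and $|T_k|\le1$ on $[-1,1]$, we get

$$\max_{[\delta,1]}|R_k|\le2e^{-kU_{m_k}(\delta)}. \tag{18}$$

Let $\Psi_\lambda(x)=P_C(x-\lambda Ax)$. Block $k$ of the first method applies $\Psi_{\lambda_{k1}},\dots,\Psi_{\lambda_{kk}}$. When $k$ is a power of two, the block is preceded by $\lceil k^{3/2}\rceil$ applications of $\Psi_1$. The number of steps through block $k$ is $k^2/2+O(k^{3/2})$.

The second method replaces each $\Psi_\lambda$ by the pair of steps

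$$x'=\Psi_1(x),\qquad x''=\Psi_1\big(x'+(\lambda-1)(x'-x)\big).$$

This is (3) with alternated inertia $\alpha=\lambda-1$.

*Step 3: linearization.* For a regular problem, there are a closed subspace $W$ and $\epsilon>0$ such that

$$P_C(z-\lambda Az+u)=z+P_Wu\qquad(\lambda\ge1,\ \|u\|\le\epsilon).$$

If $z$ is interior, take $W=H$. For a polytope, take $W=(N_Cz)^\perp$. Then, for small $u$, the point $z+P_Wu$ lies in $C$ and has normal cone $N_Cz$. This cone contains $-\lambda Az+u-P_Wu$, because $-Az$ is in its relative interior.

Let $Q$ be the restriction of $P_W\nabla^2f(z)$ to $W$. Its spectrum lies in $[\delta,1]$. For $h\in W$ with $\lambda\|h\|$ small, the vector $\Psi_\lambda(z+h)-z$ lies in $W$ and equals

$$(I-\lambda Q)h+O(\lambda^2\|h\|^2). \tag{19}$$

The same holds for a pair of steps of the second method, with linear part $(I-Q)(I-\lambda Q)$. For unconstrained quadratics there is no remainder and no smallness condition.

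*Step 4: the rate.* Consider the first method. Suppose $k$ is large and block $k$ starts at $z+h$, where

$$h\in W,\qquad\|h\|\le\exp(-\delta k^{3/2}/4). \tag{20}$$

By (19) and induction, all errors in the block are at most $(2k+2)^k\|h\|$, and the final error is $R_k(Q)h$ up to a term of norm $e^{O(k\log k)}\|h\|^2$. The numbers $U_m(\delta)$ are bounded in $m$. Hence (18) and (20) bound the final error by

$$3e^{-kU_{m_k}(\delta)}\|h\|. \tag{21}$$

For unconstrained quadratics, these estimates hold without (20).

If $C$ is bounded, (20) holds for all large $k$. Indeed, $\Psi_1$ is a $(1-\delta)$-contraction. So, for a large power of two $k_0$, block $k_0$ starts with an error in $W$ of norm at most $\operatorname{diam}(C)\exp(-\delta k_0^{3/2})$. By (21) and induction, the blocks $k_0\le k<2k_0$ start with errors at most $3^{k_0}$ times this bound. This implies (20), because $2^{3/2}<4$.

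Multiply the estimates (21). The extra steps $\Psi_1$ do not increase the error, and both $3^k$ and the growth within one block are $e^{o(k^2)}$. Thus (17) gives (16).

For the second method, the same argument gives (21) with the additional factor $(1-\delta)^k$, at twice the number of evaluations. Its odd iterates satisfy $\|x'-z\|\le\|x-z\|$. This proves its rate. The statement on equality follows from (11) and (12). □

## 6 Examples

We first give one explicit schedule. For $k=0,1,2,\dots$, *epoch* $k$ consists of

$$\Big\lceil\frac{2^{k-j}}{(1+\min\{j,k-j\})^2}\Big\rceil\ \text{ cycles of length }2^j,\qquad j=0,\dots,k. \tag{22}$$

**Theorem 6.1.** *With schedule (22), the following hold.*

*(a) Without any error bound, Algorithm 1 has $f(x_n)-f^*\le1152\,d(x_0)^2/n^2$. Within $n$ steps, Algorithm 2 produces a point $y$ with $\operatorname{res}(y)\le840\,d(x_0)/n$.*

*(b) Let $\theta,c>0$. If $f-f^*\ge c\,d^{2+2\theta}$ on $C_0$, Algorithm 1 has $d(x_n)=O(n^{-1/\theta})$ and $f(x_n)-f^*=O(n^{-2-2/\theta})$. If $\operatorname{res}\ge c\,d^{1+\theta}$ on $C_0$, Algorithm 2 has $d(x_n)=O(n^{-1/\theta})$. The constants depend on $\theta$, $c$ and $d(x_0)$.*

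*(c) There is an absolute constant $c_1$ such that, in $\mathcal G(s)$ and $\mathcal M(s)$ respectively, $d(x_n)\le e^{-\ell}d(x_0)$ whenever $\ell\ge1$ and*

$$n\ge c_1\,\frac\ell s\,\min\{\log(2/s),\log(2\ell)\}^2 .$$

*Proof.* Epoch $k$ has at most $2^k(\pi^2/3+2)<6\cdot2^k$ steps. After $n\ge1$ steps, the last completed epoch therefore has $2^k>n/24$. It contains a cycle of length $2^k$, so (6) and (9) give (a).

For (b), we claim that each cycle of length $K\ge17$ satisfies

$$d(u_K)\le\max\{d(u_0)/e,\ c'K^{-1/\theta}\}, \tag{23}$$

with $c'$ depending only on $c$ and $\theta$. Suppose $d(u_0)<e\,d(u_K)$. For Algorithm 1, (6) gives $c\,d(u_K)^{2\theta}\le2e^2/K^2$. For Algorithm 2, (9) gives $d(y_K)\ge d(u_K)/2$, and then $c\,(d(u_K)/2)^{1+\theta}\le35e\,d(u_K)/K$. This proves (23).

Fix $i$ with $2^i/(1+i)^2\ge1/\theta$. Each epoch $k\ge i+5$ contains at least $1/\theta$ cycles of length $2^{k-i}$. The distance $D_k$ at its end therefore satisfies

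$$D_k\le\max\{2^{-1/\theta}D_{k-1},\ c'2^{-(k-i)/\theta}\}.$$

So $2^{k/\theta}D_k$ is bounded. For Algorithm 1, (6) also gives $f(x_n)-f^*\le2D_{k-1}^2/4^k$ once epoch $k$ is complete. This proves (b).

For (c), let $j=\lceil\log_2(b/s)\rceil$, and let $i\ge0$ be least with $2^i\ge\ell(1+\min\{i,j\})^2$. Then $2^i=O(\ell\min\{j,\log(2\ell)\}^2)$. Epoch $i+j$ contains at least $\ell$ cycles of length $2^j$ and ends within $12\cdot2^{i+j}$ steps. Apply Corollary 4.3. □

For Algorithm 1, the order in (b) is the optimal one for known growth parameters [18]; see also [21]. Schedule (22) reaches it for every $\theta>0$ with no logarithmic loss. In the limiting case $\theta=0$, Theorem 5.4 shows that some loss is unavoidable.

**Example 6.2.** By Theorem 5.4, one inertial sequence solves all strongly convex problems with condition number $\kappa$ to relative accuracy $\varepsilon\le1/2$ in

$$O\big(\sqrt\kappa\,(1+\log\kappa)^p\log(1/\varepsilon)\big)$$

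steps if $p>1$. No predetermined method does so if $p\le1$.

**Example 6.3.** Let $V(\mu)=c\mu^\beta$ with $1/2<\beta\le1$. By Theorem 5.7, the asymptotic factor $\exp(-c\kappa^{-\beta})$ per evaluation is attainable on all regular problems exactly when

$$c\le\frac{2\sqrt\pi\,\Gamma(\beta)}{\Gamma(\beta-\frac12)} .$$

The threshold is $2$ for $\beta=1$ and about $1.198$ for $\beta=3/4$. It tends to zero as $\beta\downarrow1/2$.

## 7 Final Remarks

Switching the inertia off at prescribed times, which [22] does at every second step, is enough to realize, up to constants, every monotone error estimate that any predetermined method can guarantee on the classes $\mathcal G(s)$. Prescribed resets of an anchor do the same on $\mathcal M(s)$. In both cases a Fejér monotone subsequence is retained.

The results have three limits.

- The lower bounds do not cover coefficients computed from the iterates, such as the contraction coefficient in [22].
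- The test problems for $\mathcal M$ are rotations, so no obstruction is claimed for the smaller family of strongly monotone operators with that scaling of the modulus. The upper bounds use monotonicity, and we have not extended them to pseudo-monotone operators.
- The exact constant in Theorem 5.7 concerns asymptotic rates on regular problems. The best constant for estimates uniform over all of $\mathcal G(s)$ or $\mathcal M(s)$ remains undetermined.
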